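\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{A Short Consistency Proof for\\ Spectral Differential Network Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The change in a time series network between two conditions can be described by a difference of inverse spectral densities. Hellstern, Kim, Harchaoui and Shojaie estimate this difference with a penalized D-trace loss and state an error rate of $n^{-1/3}$, with failure probability $O(p^2n^{-H})$ for every $H$. We give a short proof of this conclusion under the same assumption on the data. Its only substantial outside ingredient is Burkholder's inequality. The stated smoothing span needs a correction: the conclusion holds for spans $n^\beta$ with $2/3<\beta<5/6$, but is false for spans $O(n^{2/3})$, even for Gaussian white noise. At span $n^{2/3}$, one further lemma gives the rate $n^{-1/3}\sqrt{\log n}$, and this logarithm cannot be reduced.
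\end{abstract}

\section{INTRODUCTION}

The inverse spectral density of a multivariate time series records which components remain linearly related once the others are accounted for \citep{dahlhaus}. In neuroscience and elsewhere, one wants to know how this network responds to an intervention. The response may involve few edges even when the network is dense. The Spectral D-trace Difference (SDD) estimator of \citet{hkhs} exploits this by applying the penalized loss of \citet{yuan} to two smoothed periodograms. Their Theorem~1 gives its rate of convergence when only the difference is sparse.

The proof of that theorem rests on two general results. One is the theory of decomposable regularizers of \citet{negahban}. The other, which carries the probabilistic difficulty, is Theorem~3.1 of \citet{fiecas}. It is proved by splitting the periodogram into three sums and comparing the data successively with a finitely dependent series, a truncated series and a recentered series, with the help of an approximation result of \citet{liuwu}. We know of no other proof for SDD. Later work treats Gaussian series with a complex-valued loss \citep{tugnait} and inference based on Welch's estimator \citep{hks}.

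In this paper, we prove consistency of SDD without either general result. Each entry of an average of $m$ periodograms is a bilinear form in the data, whose matrix is $(2\pi m)^{-1}$ times a projection of rank $m$. Two uses of Burkholder's inequality bound the fluctuations of such a form by the Frobenius norm of its matrix, here $(2\pi)^{-1}m^{-1/2}$. Comparing the objective at the estimate and at the truth then finishes the proof. We also show that the original statement cannot hold exactly as printed, and we prove both of its natural repairs.

The individual techniques have precedents. The moment bound in Lemma~\ref{lem_moment} is a case of \citet[Lemma~E.1]{lyz}. We prove it in full by their method, which uses the coupling of \citet{wu}. \citet{sun} treat averaged periodograms of Gaussian and linear processes as quadratic forms. \citet{wsz} obtain a second-order bias and the rate $n^{-2/5}$, up to logarithms, for a continuously smoothed periodogram. Our deterministic step is the usual lasso argument \citep{brt}, with the curvature perturbed entrywise as in \citet{wms} and \citet{hkhs}. The blocking used for the exact logarithm is in the spirit of \citet{xiaowu} and \citet{zhangwu}.

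\paragraph{Notation.} For a matrix $A$, the norms $\|A\|_1$, $\|A\|_F$ and $\|A\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and maximum norms, and $\langle A,B\rangle=\mathrm{Tr}(AB^T)$. For a random variable, $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$. We write $a\asymp b$ if $a/b$ lies between two positive constants. The constants $C$ and $C_q$ may change from line to line and never depend on the dimension, the sample sizes or the frequency.

\section{METHOD}

We recall the SDD estimator in four steps.

\paragraph{(A) Data.} In condition $l\in\{1,2\}$ we observe $\mathbf{x}_{l,1},\dots,\mathbf{x}_{l,n_l}$ from a centered stationary series in $\mathbb{R}^p$. At a fixed frequency $\lambda$, its spectral density
\[
f_l=\frac1{2\pi}\sum_{h\in\mathbb{Z}}e^{-i\lambda h}\,\E\big(\mathbf{x}_{l,h}\mathbf{x}_{l,0}^T\big)
\]
is assumed invertible. The sign of the lag is the one that matches the periodogram below, as in \citet{hks}.

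\paragraph{(B) Smoothing.} For a span $M_{n_l}$ with $m_l=2M_{n_l}+1\le n_l$, put
\[
\hat f_l=\frac1{m_l}\sum_{|k|\le M_{n_l}}P_l\Big(\lambda+\frac{2\pi k}{n_l}\Big),
\qquad
P_l(\omega)=\frac1{2\pi n_l}\sum_{s,t=1}^{n_l}e^{-i\omega(s-t)}\mathbf{x}_{l,s}\mathbf{x}_{l,t}^T .
\]
This matrix is Hermitian and positive semidefinite. We do not need $\lambda$ to be a Fourier frequency.

\paragraph{(C) Real Representation.} Let $\Sigma_l$ and $\hat\Sigma_l$ be the images of $f_l$ and $\hat f_l$ under the map
$A+iB\mapsto\left[\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right]$.
This map respects inverses, does not increase $\|\cdot\|_\infty$, and sends a Hermitian matrix to a symmetric matrix with the same set of eigenvalues. The target is $\Delta=\Sigma_1^{-1}-\Sigma_2^{-1}$, which represents $f_1^{-1}-f_2^{-1}$.

\paragraph{(D) Penalized Estimation.} Given a penalty $\tau$, the estimate $\hat\Delta$ minimizes
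\begin{equation}\label{eq_objective}
F(X)=\tfrac14\big(\langle\hat\Sigma_2X,X\hat\Sigma_1\rangle+\langle\hat\Sigma_1X,X\hat\Sigma_2\rangle\big)
-\langle X,\hat\Sigma_2-\hat\Sigma_1\rangle+\tau\|X\|_1
\end{equation}
over $X\in\mathbb{R}^{2p\times2p}$.

\section{THEORY}

Let $n=\min(n_1,n_2)$ and $\nu=\lambda_{\min}(f_1)\lambda_{\min}(f_2)$, and let $s_\Delta$ count the nonzero entries of $\Delta$. The assumption on the data is that of \citet{hkhs}: geometrically decaying functional dependence and an exponential moment.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass} in Appendix~\ref{app_dep} hold, let $M_{n_l}\asymp n_l^\beta$ with $0<\beta<1$, and fix $H>0$. Choose $\varepsilon$ and $\alpha$ in either of the following ways.
\begin{enumerate}
\item[(a)] $\varepsilon=n^{-\gamma}$ and $\alpha=n^{-H}$, where $0<\gamma<\min(\beta/2,\,2-2\beta)$. In particular, $\varepsilon=n^{-1/3}$ is allowed whenever $2/3<\beta<5/6$.
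\item[(b)] $\varepsilon=zn^{-1/3}$ and $\alpha=e^{-z^2}+n^{-H}$, where $\beta=2/3$ and $1\le z\le n^{1/3}$.
\end{enumerate}
There is a constant $K$, depending only on $H,\beta,\gamma$ and the constants in Assumption~\ref{ass} and in $\asymp$, with the following property. If $n$ is large enough that $Ks_\Delta\varepsilon\le\nu$, and if $\tau\ge K(1+\|\Delta\|_1)\varepsilon$, then with probability at least $1-Kp^2\alpha$ the function $F$ attains its minimum and every minimizer satisfies
\begin{equation}\label{eq_main}
\|\hat\Delta-\Delta\|_F\le\frac{4\sqrt{s_\Delta}\,\tau}{\nu}.
\end{equation}
For the smallest allowed $\tau$, the right side is at most $4K\nu^{-1}(1+\|\Delta\|_F)\,s_\Delta\varepsilon=O(s_\Delta\varepsilon)$.
\end{theorem}

Theorem~1 of \citet{hkhs} asserts an error $O(s_\Delta n^{-1/3})$ with probability $1-Cp^2n^{-H}$. Their proof makes this explicit as the bound $\sqrt{18s_\Delta}\,\tau/\nu$, under the conditions $\tau\ge C(1+\|\Delta\|_1)n^{-1/3}$ and $Cs_\Delta n^{-1/3}\le\nu$. Part (a) with $\gamma=1/3$ gives this conclusion under the same two conditions, with $4$ in place of $\sqrt{18}$.

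The one difference is the span, which they state as $O(n_l^{2/3})$. Part (b) keeps the span $n_l^{2/3}$. It gives the rate $n^{-1/3}$ at any fixed confidence level when $p$ is fixed. With $z=\sqrt{H\log n}$, it gives the rate $n^{-1/3}\sqrt{\log n}$ with probability $1-Cp^2n^{-H}$. The next result shows that the printed span, rate and probability cannot all be kept, and that this logarithm is exact.

\begin{proposition}\label{prop_lower}
Let $p=1$ and $\lambda=\pi/2$, and let $n_1=n_2=n$ tend to infinity through multiples of $4$. Let the two series be independent Gaussian white noises with $f_1=1$ and $f_2=2$. If $M_{n_l}=O(n^{2/3})$ and $1\le a_n=o(\sqrt{\log n})$, then for every choice of $\tau\ge0$, even one depending on the data,
\[
\Pp\big(\|\hat\Delta-\Delta\|_F>a_nn^{-1/3}\big)\ge n^{-o(1)}.
\]
\end{proposition}

The step that fails in the original argument is the passage $\delta\to0$ at the end of the proof of its Lemma~1. Before that passage, the argument has span exponent $\beta=(2+2\delta)/(3+2\delta)$ and rate exponent $\gamma=1/(3+2\delta)$ for a fixed $\delta>0$. Part (a) contains all these cases. For $\delta<3/2$ it gives the full rate $n^{-1/3}$ at the same span.

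Theorem~\ref{thm_main} is proved in Appendix~\ref{app_proof}. Lemma~\ref{lem_moment} bounds the moments of a bilinear form, Lemma~\ref{lem_f} applies this to $\hat f_l$, and Lemma~\ref{lem_det} turns an entrywise error into \eqref{eq_main}. These three lemmas prove (a). Part (b) also uses Lemma~\ref{lem_tail}. Proposition~\ref{prop_lower} is proved in Appendix~\ref{app_lower}.

\section{DISCUSSION}

Part (a) needs no truncation, finitely dependent approximation, blocking or optimization over the span. A polynomially small failure probability calls only for moments of a fixed order, and these depend on the smoothing weights only through a Frobenius norm, which orthogonality gives exactly. Markov's inequality costs a small power of $n$. There is room for this loss because the window is symmetric, so that smoothing contributes a bias of order $(M_n/n)^2$, where the original argument uses $M_n/n$. For the same reason, $\beta=4/5$ gives every rate exponent below $2/5$.

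The two conditions are combined only through a union bound. They may therefore be dependent, or be one series examined at two frequencies.

\section{CONCLUSION}

Consistency of SDD follows from a moment bound for bilinear forms and the basic inequality of the lasso. With polynomially small failure probability, the rate $n^{-1/3}$ holds for span exponents strictly between $2/3$ and $5/6$. At the exponent $2/3$, the correct rate is $n^{-1/3}\sqrt{\log n}$.

\appendix
\section*{Appendix}

\section{THE D-TRACE LOSS}

Define the self-adjoint operator $\Gamma U=\frac12(\Sigma_1U\Sigma_2+\Sigma_2U\Sigma_1)$ on $\mathbb{R}^{2p\times2p}$, and define $\hat\Gamma$ likewise from $\hat\Sigma_1,\hat\Sigma_2$. The quadratic term of \eqref{eq_objective} is $\frac12\langle X,\hat\Gamma X\rangle$. Direct multiplication and the identity $\langle U,\Sigma_1U\Sigma_2\rangle=\|\Sigma_1^{1/2}U\Sigma_2^{1/2}\|_F^2$ give
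\begin{equation}\label{eq_gamma}
\Gamma\Delta=\Sigma_2-\Sigma_1,\qquad
\langle U,\Gamma U\rangle\ge\nu\|U\|_F^2,\qquad
\langle U,\hat\Gamma U\rangle\ge0 .
\end{equation}

\section{FUNCTIONAL DEPENDENCE}\label{app_dep}

Each coordinate of the data has the form $x_{l,jt}=R_{l,j}(\dots,\epsilon_{t-1},\epsilon_t)$, with i.i.d.\ innovations $\epsilon_t$. For a function $Z$ of the innovations, $Z^{(k)}$ denotes its value after $\epsilon_k$ is replaced by an independent copy.

\begin{assumption}\label{ass}
There are constants $0<\rho<1$ and $\kappa,C_0>0$ such that, for all $l$, $j$ and $t\ge0$,
\[
\|x_{l,jt}-x_{l,jt}^{(0)}\|_{L^2}\le C_0\rho^t,
\qquad \E\exp(\kappa|x_{l,j0}|)\le C_0 .
\]
\end{assumption}

We record three standard facts. Let $\mathcal{F}_k=\sigma(\epsilon_t:t\le k)$ and $q\ge2$. For a function $Z\in L^q$ of the innovations, the martingale differences
\[
D_kZ=\E(Z\mid\mathcal{F}_k)-\E(Z\mid\mathcal{F}_{k-1})=\E(Z-Z^{(k)}\mid\mathcal{F}_k),\qquad k\in\mathbb{Z},
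\]
sum to $Z-\E Z$ in $L^q$, and $\|D_kZ\|_{L^q}\le\|Z-Z^{(k)}\|_{L^q}$ by Jensen's inequality. Burkholder's inequality \citep[Theorem~3.2]{burkholder}, followed by Minkowski's, says that $\|\sum_k\xi_k\|_{L^q}^2\le C_q\sum_k\|\xi_k\|_{L^q}^2$ for any martingale differences $\xi_k$. Hence, for real or complex $Z$,
\begin{equation}\label{eq_burk}
\|Z-\E Z\|_{L^q}^2\le C_q\sum_k\|Z-Z^{(k)}\|_{L^q}^2 .
\end{equation}

Next, let $(x_t)$ and $(y_t)$ be two coordinates, possibly equal, of one of the series. The variable $W=x_t-x_t^{(k)}$ vanishes for $k>t$. For $k\le t$, Cauchy--Schwarz and Assumption~\ref{ass} give $\E|W|^{2q}\le\|W\|_{L^2}(\E|W|^{4q-2})^{1/2}\le C_q\rho^{t-k}$. Thus
\begin{equation}\label{eq_decay}
\|x_t-x_t^{(k)}\|_{L^{2q}}\le d_{t-k},\qquad d_h=C_q\,\rho^{h/(2q)}\,\mathbf{1}\{h\ge0\},
\end{equation}
and the same holds for $y$. Finally, orthogonality of martingale differences gives
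\begin{equation}\label{eq_cov}
|\E x_hy_0|\le\sum_k\|D_kx_h\|_{L^2}\|D_ky_0\|_{L^2}
\le C_0^2\sum_{k\le\min(h,0)}\rho^{h-2k}\le C\rho^{|h|}.
\end{equation}
In particular, $\|f_l\|_\infty\le C$.

\section{PROOFS OF THE THEORETICAL RESULTS}\label{app_proof}

Lemmas~\ref{lem_moment}, \ref{lem_f} and \ref{lem_tail} concern one condition under Assumption~\ref{ass}. In them we drop the index $l$, write $n$, $M$ and $m=2M+1$ for that condition, and put $x=(x_1,\dots,x_n)^T$ and $y=(y_1,\dots,y_n)^T$.

\subsection{The Main Argument}

\begin{lemma}[Moments of bilinear forms]\label{lem_moment}
For every $A\in\mathbb{C}^{n\times n}$ and $q\ge2$, the form $Q=x^TAy$ satisfies $\|Q-\E Q\|_{L^q}\le C_q\|A\|_F$.
\end{lemma}

\begin{proof}
For any $c_1,\dots,c_n\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq_young}
\sum_k\Big(\sum_tc_td_{t-k}\Big)^2\le\Big(\sum_hd_h\Big)^2\sum_tc_t^2\le C_q\sum_tc_t^2 .
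\end{equation}
First take a linear form $Z=\sum_ta_tx_t$. It is centered, and $\|Z-Z^{(k)}\|_{L^{2q}}\le\sum_t|a_t|d_{t-k}$ by \eqref{eq_decay}. So \eqref{eq_burk} at order $2q$ and \eqref{eq_young} give $\|Z\|_{L^{2q}}\le C_q(\sum_t|a_t|^2)^{1/2}$. This bound also holds for linear forms in $y$, and in $x^{(k)}$, which has the law of $x$.

Now write
\[
Q-Q^{(k)}=\sum_t\big(x_t-x_t^{(k)}\big)(Ay)_t+\sum_t\big(y_t-y_t^{(k)}\big)\big(A^Tx^{(k)}\big)_t .
\]
Let $c_t$ be the sum of the Euclidean norms of row $t$ and column $t$ of $A$. H\"older's inequality, \eqref{eq_decay} and the bound for linear forms yield
\begin{equation}\label{eq_influence}
\|Q-Q^{(k)}\|_{L^q}\le C_q\sum_tc_td_{t-k}.
\end{equation}
Since $\sum_tc_t^2\le4\|A\|_F^2$, a second use of \eqref{eq_burk} and \eqref{eq_young} proves the lemma.
\end{proof}

\begin{lemma}[Error of the smoothed periodogram]\label{lem_f}
For every $q\ge2$ and $u>0$,
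\[
\Pp\big(\|\hat f-\E\hat f\|_\infty>u\big)\le C_q\,p^2(u\sqrt m)^{-q},
\qquad
\|\E\hat f-f\|_\infty\le C\Big(\frac1n+\frac{M^2}{n^2}\Big).
\]
\end{lemma}

\begin{proof}
The entry of $\hat f$ belonging to the coordinates $x,y$ is
\begin{equation}\label{eq_proj}
\frac{x^T\Pi y}{2\pi m},\qquad\text{where}\quad
\Pi_{st}=\frac1n\sum_{|k|\le M}e^{-i(\lambda+2\pi k/n)(s-t)} .
\end{equation}
The $m$ vectors $n^{-1/2}(e^{-i(\lambda+2\pi k/n)t})_{t=1}^n$ are orthonormal, and $\Pi$ is the orthogonal projection onto their span. Hence $\|\Pi\|_F=\sqrt m$. Lemma~\ref{lem_moment}, Markov's inequality and a union bound over the entries prove the first claim.

The expectation of the entry is $(2\pi)^{-1}\sum_hw_he^{-i\lambda h}\,\E x_hy_0$, where
\[
w_h=\Big(1-\frac{|h|}n\Big)_+\frac1m\sum_{|k|\le M}\cos\frac{2\pi kh}n .
\]
As $0\le1-\cos\theta\le\theta^2/2$, we have $|1-w_h|\le|h|/n+2\pi^2h^2M^2/n^2$. Summing against \eqref{eq_cov} proves the second claim.
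\end{proof}

\begin{lemma}[Stability of the D-trace estimate]\label{lem_det}
Let $b,\eta>0$ satisfy $\|\Sigma_l\|_\infty\le b$, $\|\hat\Sigma_l\|_\infty\le b$ and $\|\hat\Sigma_l-\Sigma_l\|_\infty\le\eta$ for $l=1,2$. If $\tau\ge4\eta(1+b\|\Delta\|_1)$ and $128\,b\eta s_\Delta\le\nu$, then $F$ attains its minimum and every minimizer satisfies \eqref{eq_main}.
\end{lemma}

\begin{proof}
A product of an entry of $\hat\Sigma_1$ and an entry of $\hat\Sigma_2$ is within $2b\eta$ of the corresponding product without hats. Therefore, for every $U$,
\begin{equation}\label{eq_perturb}
\|(\hat\Gamma-\Gamma)U\|_\infty\le2b\eta\|U\|_1 .
\end{equation}
By \eqref{eq_gamma} and \eqref{eq_perturb}, the matrix $G=\hat\Gamma\Delta-(\hat\Sigma_2-\hat\Sigma_1)$ has $\|G\|_\infty\le2b\eta\|\Delta\|_1+2\eta\le\tau/2$. Expanding the objective gives
\[
F(\Delta+U)-F(\Delta)=\tfrac12\langle U,\hat\Gamma U\rangle+\langle G,U\rangle+\tau\big(\|\Delta+U\|_1-\|\Delta\|_1\big).
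\]
This is at least $\frac\tau2\|U\|_1-2\tau\|\Delta\|_1$, so the minimum is attained.

Take $U=\hat\Delta-\Delta$, which makes the left side nonpositive, and let $U_S$ be the restriction of $U$ to the support of $\Delta$. Since $\|\Delta+U\|_1-\|\Delta\|_1\ge\|U\|_1-2\|U_S\|_1$, we obtain
\[
\langle U,\hat\Gamma U\rangle+\tau\|U\|_1\le4\tau\|U_S\|_1 .
\]
With $\|U_S\|_1\le\sqrt{s_\Delta}\|U\|_F$, this gives both $\|U\|_1\le4\sqrt{s_\Delta}\|U\|_F$ and $\langle U,\hat\Gamma U\rangle\le3\tau\sqrt{s_\Delta}\|U\|_F$. By \eqref{eq_gamma} and \eqref{eq_perturb} again,
\[
\nu\|U\|_F^2\le\langle U,\hat\Gamma U\rangle+2b\eta\|U\|_1^2
\le3\tau\sqrt{s_\Delta}\|U\|_F+\frac\nu4\|U\|_F^2 .
\]
Rearranging gives \eqref{eq_main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(a)]
Apply Lemma~\ref{lem_f} in condition $l$ with $u=n_l^{-\gamma}$ and $q=2+H/(\beta/2-\gamma)$. The probability bound is at most $Cp^2n_l^{-H}$, and the bias is at most $C(n_l^{-1}+n_l^{2\beta-2})\le Cn_l^{-\gamma}$. Since $n_l\ge n$, there is a constant $C_1$ such that
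\begin{equation}\label{eq_event}
\Pp\Big(\max_{l=1,2}\|\hat\Sigma_l-\Sigma_l\|_\infty\le C_1\varepsilon\Big)\ge1-C_1p^2\alpha .
\end{equation}
On this event the entries of $\Sigma_l$ and $\hat\Sigma_l$ are bounded by a constant $b\ge1$, by \eqref{eq_cov} and $\varepsilon\le1$. With $K=128\,bC_1$, the hypotheses of Lemma~\ref{lem_det} hold for $\eta=C_1\varepsilon$, and \eqref{eq_main} follows. The last assertion of the theorem follows from $\|\Delta\|_1\le\sqrt{s_\Delta}\|\Delta\|_F$ and $\sqrt{s_\Delta}\le s_\Delta$.
\end{proof}

\subsection{The Exact Logarithm at the Endpoint}

Here we also use the Fuk--Nagaev inequality \citep[Corollary~1.8]{nagaev}. For $q\ge2$ there are $C_q,c_q>0$ such that independent centered real variables $\xi_j$ satisfy, for all $u>0$,
\begin{equation}\label{eq_fn}
\Pp\Big(\Big|\sum_j\xi_j\Big|>u\Big)\le C_qu^{-q}\sum_j\E|\xi_j|^q+2\exp\Big(-\frac{c_qu^2}{\sum_j\E\xi_j^2}\Big).
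\end{equation}

\begin{lemma}[Gaussian tail at span $n^{2/3}$]\label{lem_tail}
Let $M\asymp n^{2/3}$ and $Q=x^T\Pi y$. For every $H>0$ there is $C$ such that, for all $z\ge1$,
\[
\Pp\big(|Q-\E Q|>Cz\sqrt m\big)\le C\big(e^{-z^2}+n^{-H}\big).
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Put $q=12H+12$, $L=\lceil\sqrt n\rceil$ and $I_j=\{(j-1)L+1,\dots,jL\}$ for $j\in\mathbb{Z}$. At most $L$ of these blocks meet $\{1,\dots,n\}$. Write $\Pi=B+\sum_j\Pi_j$, where $\Pi_j$ keeps the entries of $\Pi$ in $I_j\times I_j$ and is zero elsewhere.

View $\{1,\dots,n\}$ as a cycle. If $s,t$ are at cyclic distance $h\ge1$, summing the geometric series in \eqref{eq_proj} gives $|\Pi_{st}|\le1/(n\sin(\pi h/n))\le1/(2h)$. At most $2Lh$ such ordered pairs lie in different blocks, because each block boundary is crossed by $h$ arcs of length $h$. Hence $\|B\|_F^2\le C\sqrt n\log n$. By Lemma~\ref{lem_moment} and Markov's inequality,
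\[
\Pp\big(|x^TBy-\E x^TBy|>\sqrt m\big)\le C(n^{-1/6}\log n)^{q/2}\le Cn^{-H}.
\]

Let $Y_j=x^T\Pi_jy-\E x^T\Pi_jy$ and $\tilde Y_j=\E(Y_j\mid\epsilon_k,\ k\in I_{j-1}\cup I_j)$. Since $\Pi$ is an orthogonal projection, each of its rows and columns has squared norm $\Pi_{tt}=m/n\le1$. Apply \eqref{eq_burk} at order $2$ with the innovations in $I_{j-1}\cup I_j$ held fixed, integrate over them, and use \eqref{eq_influence} at order $2$. This gives
\[
\|Y_j-\tilde Y_j\|_{L^2}^2\le C\sum_{k\le(j-2)L}\Big(\sum_{t\in I_j}\rho^{(t-k)/4}\Big)^2\le C\rho^{L/2}.
\]
Thus $\Pp(\sum_j|Y_j-\tilde Y_j|>1)\le CL\rho^{L/4}\le Cn^{-H}$.

Finally, $\|\Pi_j\|_F^2\le Lm/n\le2m/\sqrt n$. Lemma~\ref{lem_moment} and Jensen's inequality therefore give
\[
\sum_j\E|\tilde Y_j|^2\le Cm,\qquad\sum_j\E|\tilde Y_j|^q\le Cm^{q/2}n^{1/2-q/4}\le Cm^{q/2}n^{-H}.
\]
The $\tilde Y_j$ with even $j$ are independent and centered, as are those with odd $j$. Apply \eqref{eq_fn} to the real and imaginary parts of each family, with $u$ a sufficiently large constant times $z\sqrt m$. Each of the four probabilities is at most $Cn^{-H}+2e^{-z^2}$. Adding the bounds proves the lemma.
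\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(b)]
By \eqref{eq_proj}, Lemma~\ref{lem_tail} and a union bound, $\|\hat f_l-\E\hat f_l\|_\infty\le Czn_l^{-1/3}$ outside an event of probability $Cp^2(e^{-z^2}+n_l^{-H})$. The bias is at most $Cn_l^{-2/3}$ by Lemma~\ref{lem_f}. So \eqref{eq_event} holds with the $\varepsilon$ and $\alpha$ of part (b), and the proof ends as in part (a).
\end{proof}

\section{NECESSITY OF THE CORRECTION}\label{app_lower}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
The two series satisfy Assumption~\ref{ass}, and $\Delta=\frac12\mathrm{diag}(1,1)$. For large $n$, the frequencies averaged in $\hat f_l$ are distinct Fourier frequencies in $(0,\pi)$. The associated sine and cosine vectors are orthogonal and of equal length, so $\hat f_l/f_l$ is the mean of $m_l$ independent standard exponential variables.

Since $\hat\Sigma_l=\mathrm{diag}(\hat f_l,\hat f_l)$, the objective is
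\[
F(X)=\tfrac12\hat f_1\hat f_2\|X\|_F^2-(\hat f_2-\hat f_1)\,\mathrm{Tr}\,X+\tau\|X\|_1 .
\]
It is minimized by soft thresholding, so $\hat\Delta_{11}\le(1/\hat f_1-1/\hat f_2)_+$ for every $\tau\ge0$. Put $u=3a_nn^{-1/3}$, which is at most $1$ for large $n$. On the event $\{\hat f_1\ge1+u,\ \hat f_2\le2\}$,
\[
\|\hat\Delta-\Delta\|_F\ge\frac12-\Big(\frac1{1+u}-\frac12\Big)\ge\frac u2>a_nn^{-1/3}.
\]

The two conditions defining this event are independent. The probability $\Pp(\hat f_2\le2)$ is positive for each $m_2$ and tends to $1/2$ as $m_2\to\infty$, so it is bounded below by a positive constant. With $m=m_1$, the density of $\sqrt m(\hat f_1-1)$ at $v\ge0$ is
\[
\frac{m^{m+1/2}e^{-m}}{m!}\Big(1+\frac v{\sqrt m}\Big)^{m-1}e^{-v\sqrt m}\ \ge\ e^{-1-v-v^2/2},
\]
by $m!\le e\,m^{m+1/2}e^{-m}$ and $\log(1+w)\ge w-w^2/2$ for $w\ge0$. Integrate over $[u\sqrt m,\,u\sqrt m+1]$. As $u\sqrt m=O(a_n)$, we obtain $\Pp(\hat f_1\ge1+u)\ge e^{-Ca_n^2}=n^{-o(1)}$.
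\end{proof}

\end{document}
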